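\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\FF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{An invariance principle for reputation games on cyber-security}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han and Choi solved a game in which a defender decides when to block a suspect who may be stealing data behind Brownian noise. We show that their equilibrium, with no cap on the attack intensity, is the scaling limit of a large class of discrete-time games. Normal traffic is stationary and ergodic. It may depend on a finite hidden state, which the attacker can manipulate and about which she may have private information. We assume bounded gains, bounded likelihood ratios, and uniform mixing of the hidden state under normal use. The system then enters the limit through one effective noise level $\sigma\in[0,\infty]$, given by a variational formula. We find the exact limit of the least worst-case loss among all sequential detection rules with a given false alarm probability. If $0<\sigma<\infty$ and the prior is below the blocking threshold, then payoffs, blocking times and suspicion levels converge to those of the Brownian equilibrium along every sequence of Nash equilibria, including mixed and non-Markov ones.
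\end{abstract}

\section{Introduction}

An advanced persistent threat steals data slowly, so that its traces pass for normal fluctuations of traffic. A security manager must decide when the evidence justifies blocking a user. He knows that blocking an innocent user is costly and that an attacker will adapt to his rule. How much will be stolen, and how often will he be wrong?

Han and Choi \cite{HC} answer these questions for a signal that equals the stolen amount plus a Brownian motion. They compute an equilibrium, prove that it is unique among pure Markov equilibria with smooth value functions, and use it to estimate attack probabilities and to calibrate cyber-risk from breach data. Actual monitoring systems look quite different. Logs are discrete, have several channels, follow daily patterns, and depend on states that the defender does not see. An attacker can change these states, learn about them, and cover her tracks. Nothing obliges either player to use a Markov strategy. It is therefore unclear whether the formulas used in the calibration apply to such systems, and what the noise parameter in them should be.

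We prove that the formulas are universal within a large class. We consider stationary ergodic traffic with a finite hidden state. Gains and one-period likelihood ratios are bounded, and the hidden state mixes uniformly under normal use. The attacker's private information is arbitrary, and no mixing is required while she attacks. To such a system we attach the number
\[
\sigma^2=\sup_b \frac{(\text{expected gain from } b)_+^2}{\text{information rate of } b},
\]
where $b$ runs over attack plans of finite length. Suppose that the game lasts for an exponential time with mean $n/r$ periods. Theorem \ref{frontier} states that, for finite $\sigma$, the least worst-case loss compatible with false alarm probability $\varepsilon\in(0,1)$ is
\[
\big(\sigma y+o(1)\big)\sqrt{n/r},\qquad\text{where}\quad e^{-y^2}-\sqrt\pi\,y\erfc(y)=\varepsilon .
\]
For infinite $\sigma$ the loss is of larger order than $\sqrt n$. Our main result, Theorem \ref{main}, concerns the game with $0<\sigma<\infty$ and a false alarm cost of order $\sqrt n$. Unless the prior calls for immediate blocking, the suspicion level in \emph{every} equilibrium converges to the diffusion of \cite{HC}, and the defender asymptotically uses one particular cumulative score test. The right $\sigma$ need not be the volatility of traffic. We compute it in an example in which each theft is followed by a cover-up, and find that a partial cover-up serves the attacker better than a complete one.

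Brownian games close to \cite{HC} are studied in \cite{AS,EGMSW,ELO}. In particular, the function in the last display also appears in the fraud detection game of Ekstr\"om, Lindensj\"o and Olofsson \cite{ELO}. Gaussian limits in repeated games with incomplete information go back to Mertens and Zamir \cite{MZ}, and De Meyer \cite{DM} proves a universality theorem for them. The likelihood ratio that our attacker generates is a Gaussian martingale of the kind found in \cite{MZ}. For principal-agent models with short periods, see \cite{HS,SS}. Sadzik and Stacchetti \cite{SS} show that the information structure affects the limit through a least-variance problem, and Proposition \ref{nostate} below is of the same type. Our defender's test keeps track of a continuation value, as in \cite{San}. The equivalence of our game with a zero-sum game is an instance of \cite{MV}.

Square-root laws for undetected activity are familiar from covert communication \cite{BGT}. Ramtin, Nain and Towsley \cite{RNT} analyze covert attacks on a sequential detector when observations are independent and the attack is stationary. The closest result for systems with a state is due to Santi, Chen and G\"und\"uz \cite{SCG}. They obtain the order $\sqrt n$ for fully observed Markov decision processes under a relative entropy budget. They list exact constants, sequential supervisors, and supervisors who do not know the attack as open directions. Theorem \ref{frontier} has these three features and allows hidden states. It uses a false alarm constraint and a random horizon in place of their budget and fixed horizon.

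The hidden state is the main difficulty. After a deviation, the attacker's beliefs differ from the defender's, so it is not enough to deter one-period deviations. We use a duality argument over all finite attacks to obtain a single score that bounds the gain from each of them. We then show that rare launches of one nearly optimal attack reproduce the Brownian likelihood ratio.

Section 2 sets up the model, and Section 3 defines $\sigma$ and states the two theorems. Section 4 proves them. Section 5 computes or bounds $\sigma$ for several systems, Section 6 gives consequences for calibration, and Section 7 concludes.

\section{The Model}

Periods are indexed by $k\in\mathbb Z$. In period $k$ the suspect takes an action $a_k$, the system moves to a hidden state $S_k$ in a finite set $\mathsf S$, and a public signal $Y_k$ is recorded. Actions and signals lie in standard Borel spaces, and the action $0$ stands for normal use. Let $\FF_k$ be generated by $(Y_j)_{j\le k}$. Given the entire past, with $S_{k-1}=s$ and $a_k=a$, the probability that $S_k=s'$ and $Y_k\in dy$ is
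\[
K(a,y,Y_{<k})(s,s')\,\lambda(dy\mid Y_{<k}),
\]
where $\lambda$ is a reference probability kernel. We write $K_k(a)$ for the nonnegative matrix $K(a,Y_k,Y_{<k})$. We assume that there are constants $C_0$ and $k_0$ for which the following hold.
\begin{itemize}
\item[(A1)] Under normal use in all periods, $(S_k,Y_k)_{k\in\mathbb Z}$ is stationary and ergodic. Its law is denoted by $\PP_0$.
\item[(A2)] For all actions and signal sequences, the entries of $K_k(a)$ are at most $C_0$, and the row sums of $K_k(0)$ are at least $1/C_0$.
\item[(A3)] For all signal sequences, each row of $K_{k+1}(0)\cdots K_{k+k_0}(0)$ is entrywise at most $C_0$ times each other row.
\end{itemize}
Without a hidden state, this allows any stationary ergodic traffic on which actions have bounded likelihood ratios. Periodic traffic is included by making the time of day part of the signal. The assumptions also hold for an irreducible aperiodic hidden Markov chain with signal densities bounded above and away from zero, and the attacker may then alter the transition probabilities in any way.

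The suspect is an attacker ($\theta=1$) with probability $q_0\in(0,1)$, and is otherwise innocent ($\theta=0$). An innocent suspect always plays $0$. Use is normal up to period $0$, and the attacker chooses the actions from period $1$ on. After each period $k\ge1$ she receives a private signal, drawn from a fixed kernel given $(S_{k-1},a_k,S_k,Y_{\le k})$. It may reveal anything from nothing to the hidden state itself. A strategy $\beta$ specifies $a_k$ as a measurable function of $Y_{<k}$, her earlier private signals, and a private random seed. It induces a law $\PP_\beta$, defined as if she were never blocked. Her gain $u_k=u(a_k,S_{k-1},Y_{<k})$ is bounded and measurable, and vanishes when $a_k=0$. It may be negative.

The defender's strategy is a stopping time $\tau\in\{0,1,\dots,\infty\}$ of $(\FF_k)$, which may also use an independent random seed. He blocks the suspect after period $\tau$.

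In the $n$-th game, period $k$ ends at time $k/n$ and gains are divided by $\sqrt n$. As in \cite{HC}, the game also ends at an independent exponential time $T$ with rate $r>0$. Put $\delta=e^{-r/n}$. The attacker's expected profit and the false alarm probability are
\begin{equation}
A_n(\beta,\tau)=\frac1{\sqrt n}\,\E_\beta\Big[\sum_{k=1}^{\tau}\delta^ku_k\Big],\qquad B_n(\tau)=\E_0[\delta^\tau].
\end{equation}
The attacker maximizes $A_n$. The defender minimizes $q_0A_n+(1-q_0)\,l\,B_n$, where $l>0$ is the false alarm cost. We write $\bar A_n(\tau)=\sup_\beta A_n(\beta,\tau)\ge0$.

\begin{definition}
A sequence $(\beta_n,\tau_n)$ is an asymptotic equilibrium if the most that either player can gain by a unilateral deviation in the $n$-th game tends to zero.
\end{definition}

Every sequence of Nash equilibria is an asymptotic equilibrium.

Let $L_k^\beta$ be the density of $\PP_\beta$ with respect to $\PP_0$ on $\FF_k$, and let $\Delta L^\beta_k=L^\beta_k-L^\beta_{k-1}$. We have $L_0^\beta=1$, and (A2) gives
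\begin{equation}\label{ratio}
L^\beta_k\le |\mathsf S|C_0^2\,L^\beta_{k-1}.
\end{equation}
The suspicion level $q_k=\PP(\theta=1\mid\FF_k)$ satisfies
\begin{equation}\label{odds}
\frac{q_k}{1-q_k}=l\kappa L_k^\beta,\qquad\text{where}\quad\kappa=\frac{q_0}{(1-q_0)l}.
\end{equation}

\section{Equilibrium Analysis}

\subsection{Derivation of the Effective Noise}

We first record that the effect of an attack fades once it stops. This is the usual forgetting property of filters (see \cite{CMR}). Let $\Pi_k$ be the row vector $\PP_0(S_k=\cdot\mid\FF_k)$, let $\one$ be the column of ones, and define the ordered product
\[
N_{j,k}=\prod_{i=j+1}^k\frac{K_i(0)}{\Pi_{i-1}K_i(0)\one},\qquad\text{so that}\quad \Pi_jN_{j,k}=\Pi_k .
\]
We write $|\cdot|$ for the $\ell^1$ norm of a vector and $\|\cdot\|$ for the norm of $L^2(\PP_0)$. Constants $C$ may change from line to line and never depend on $n$.

\begin{lemma}\label{forget}
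There are $C$ and $\gamma\in(0,1)$ such that, for all $j\le k$ and all row vectors $\mu$,
\begin{equation}\label{forgetting}
|\mu N_{j,k}|\le C|\mu|,\qquad
|\mu N_{j,k}-(\mu N_{j,k}\one)\Pi_k|+|\mu(N_{j,k+1}-N_{j,k})\one|\le C\gamma^{k-j}|\mu| .
\end{equation}
\end{lemma}
\begin{proof}
For $k-j<k_0$ use (A2). Otherwise put $w_i=N_{i,k}\one$, which has positive entries. By (A3), the entries of $w_i$ are within a factor $C_0$ of each other when $i\le k-k_0$. Since $\Pi_jw_j=1$, the first bound follows. The stochastic matrices $\diag(w_i)^{-1}N_{i,i+k_0}\diag(w_{i+k_0})$ have rows within a factor $C_0^2$ of each other, so each contracts total variation by the factor $1-C_0^{-2}$. Hence the rows of $\diag(w_j)^{-1}N_{j,k}$ are within $C\gamma^{k-j}$ of each other, and of their convex combination $\Pi_k$. This bounds the first term of the sum. The second term is then bounded because $N_{k,k+1}\one-\one$ is bounded and is annihilated by $\Pi_k$.
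\end{proof}

For a strategy $\beta$, let $\nu_k=L^\beta_k\,\PP_\beta(S_k=\cdot\mid\FF_k)$. On an $\FF_j$-event on which $\beta$ plays $0$ in all periods after $j$, Bayes' rule gives $L_k^\beta=\nu_jN_{j,k}\one$ for $k\ge j$. On that event,
\begin{equation}\label{tail}
|\Delta L^\beta_k|\le C\gamma^{k-j}L^\beta_j\qquad(k>j).
\end{equation}

A \emph{finite attack} is a strategy $b$ that plays $0$ after some deterministic period. For a function $\xi$ of the signal sequence, let $\xi^{[j]}$ be the same function evaluated at $(Y_{i+j})_{i\in\mathbb Z}$. Define
\begin{equation}
G(b)=\E_b\Big[\sum_{k\ge1}u_k\Big],\qquad h_k^b=\sum_{j=-\infty}^{k-1}(\Delta L^b_{k-j})^{[j]},\qquad I(b)=\|h_1^b\|^2 .
\end{equation}
By \eqref{ratio} and \eqref{tail}, $(h^b_k)$ is a bounded stationary sequence of martingale differences under $\PP_0$.

Here is the heuristic behind these quantities. Suppose that the attacker launches $b$ with probability $c/\sqrt n$ in each period. Per unit of time she earns about $cG(b)$, and the log-likelihood ratio has variance about $c^2I(b)$. In the Brownian model with noise $\sigma$, an intensity $\alpha$ earns $\alpha$ and produces variance $\alpha^2/\sigma^2$. We therefore define the \emph{effective noise} by
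\begin{equation}\label{sigma}
\sigma^2=\sup\Big\{\frac{G(b)^2}{I(b)}:\ b\text{ is a finite attack with }G(b)>0\Big\}\in[0,\infty],
\end{equation}
where $\sup\emptyset=0$ and $x/0=\infty$ for $x>0$. The next proposition gives the dual object, a score for the defender. It parallels Barankin's duality for unbiased estimators \cite{Bar}.

\begin{proposition}\label{dual}
Let $0<\sigma<\infty$. There are martingale differences $g_k=g_1^{[k-1]}$ under $\PP_0$ with $\|g_1\|=\sigma$ such that
\begin{equation}\label{score}
G(b)\le\sum_{k\ge1}\E_0[g_k\,\Delta L_k^b]\qquad\text{for every finite attack }b .
\end{equation}
Moreover, there are finite attacks $b_i$ with $G(b_i)>0$ such that $\frac{G(b_i)}{I(b_i)}h_1^{b_i}\to g_1$ in $L^2(\PP_0)$.
\end{proposition}
\begin{proof}
The attacker can choose between two finite attacks by a coin toss. Hence the pairs $(cG(b),ch_1^b)$ with $c\ge0$ form a convex cone $\mathcal C$. Optimizing over $c$ gives, for any value of $\sigma$,
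\begin{equation}\label{cone}
\sigma^2=\sup_{(x,h)\in\mathcal C}\big(2x-\|h\|^2\big).
\end{equation}
Take a maximizing sequence $b_i$ in \eqref{sigma}, and let $(x_i,h_i)$ be its pairs with $c=G(b_i)/I(b_i)$. Then $x_i=\|h_i\|^2\to\sigma^2$. Applying \eqref{cone} to midpoints gives $\frac12(x_i+x_j)+\frac14\|h_i-h_j\|^2\le\sigma^2$. So $h_i$ converges to some $g_1$ with $\|g_1\|=\sigma$ and $\E_0[g_1\mid\FF_0]=0$. For $(x,h)\in\mathcal C$ and $t>0$, apply \eqref{cone} to $(x_i+tx,h_i+th)$ and let $i\to\infty$. This gives $2t(x-\E_0[g_1h])\le t^2\|h\|^2$. Thus $G(b)\le\E_0[g_1h_1^b]$, which is \eqref{score} by stationarity.
\end{proof}

The defender's cumulative score is
\begin{equation}\label{X}
X_k=\frac1{\sqrt n}\sum_{j=1}^k\delta^jg_j .
\end{equation}
To describe the limit, let $\erfc(y)=\frac2{\sqrt\pi}\int_y^\infty e^{-t^2}dt$ and $\Phi(y)=e^{-y^2}-\sqrt\pi\,y\erfc(y)$. The function $\Phi$ is strictly decreasing on $\mathbb R$, with $\Phi(0)=1$ and $\Phi(\infty)=0$. For $0<\sigma<\infty$ and $v\in\mathbb R$, put
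\[
F(v)=\Phi(\sqrt r\,v/\sigma),\qquad \Psi(v)=e^{-rv^2/\sigma^2},\qquad \kappa^*=\sqrt{\pi r}/\sigma .
\]
Differentiation gives
\begin{equation}\label{identities}
-F'(v)=\kappa^*\erfc(\sqrt r\,v/\sigma),\qquad \sigma^2F''=2r\Psi,\qquad F(v)-vF'(v)=\Psi(v).
\end{equation}
Finally, define $p$, and $y(q)$ and $\alpha(q)$ for $q\in(0,p]$, by
\begin{equation}\label{palpha}
p=\frac{l\sqrt{\pi r}}{l\sqrt{\pi r}+\sigma},\qquad \erfc(y(q))=\frac{q(1-p)}{p(1-q)},\qquad \alpha(q)=\frac{2\sigma\sqrt r}{\sqrt\pi}\,\frac{e^{-y(q)^2}}{\erfc(y(q))}.
\end{equation}
Here $p$ and $\alpha$ are the limits of the threshold and the intensity in \cite[Theorem 3.3]{HC} as the cap $M$ on the intensity tends to infinity. In our scaling that cap is of order $\sqrt n$.

\subsection{Characterization of All Equilibria}

\begin{theorem}\label{frontier}
Assume (A1)--(A3). For every $\varepsilon\in(0,1)$,
\[
\lim_{n\to\infty}\ \inf_{\tau:\,B_n(\tau)\le\varepsilon}\ \sup_\beta A_n(\beta,\tau)=\frac{\sigma}{\sqrt r}\,\Phi^{-1}(\varepsilon)\in[0,\infty].
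\]
\end{theorem}

\begin{theorem}\label{main}
Assume (A1)--(A3) and $0<\sigma<\infty$. Asymptotic equilibria exist. Let $(\beta_n,\tau_n)$ be any of them. If $q_0\ge p$, then $A_n(\beta_n,\tau_n)\to0$ and $B_n(\tau_n)\to1$. If $q_0<p$, put $y=y(q_0)$ and $v=\sigma y/\sqrt r$. Then the following hold.

(1) The attacker's profit, the false alarm probability and the detection probability converge:
\[
A_n(\beta_n,\tau_n)\to v,\qquad B_n(\tau_n)\to\Phi(y),\qquad \E_{\beta_n}[\delta^{\tau_n}]\to\frac{\Phi(y)}{\erfc(y)} .
\]

(2) The defender asymptotically blocks when the score reaches $v$:
\[
\E_0\big|\delta^{\tau_n}-\delta^{\inf\{k:\,X_k\ge v\}}\big|\to0 .
\]

(3) Conditionally on either value of $\theta$, the pair $\big((q_{\lfloor nt\rfloor\wedge\tau_n})_{t\ge0},\tau_n/n\big)$ converges in law in $D[0,\infty)\times[0,\infty]$ to $\big((\bar q_{t\wedge\bar\tau})_{t\ge0},\bar\tau\big)$. Here $\bar q_0=q_0$,
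\begin{equation}\label{sde}
d\bar q_t=\frac{\bar q_t(1-\bar q_t)\alpha(\bar q_t)}{\sigma^2}\Big((\theta-\bar q_t)\alpha(\bar q_t)\,dt+\sigma\,dW_t\Big),\qquad\bar\tau=\inf\{t:\bar q_t=p\},
\end{equation}
and $W$ is a standard Brownian motion.
\end{theorem}

The score $g$ depends only on the system. The parameters $q_0$, $l$ and $r$ enter the test only through its threshold and its discount factor.

\section{Proofs of Theorems \ref{frontier} and \ref{main}}

Subsection 4.1 contains the Brownian approximation. Propositions \ref{defender} and \ref{attacker} give matching guarantees for the two players, from which Theorem \ref{frontier} follows. We then show that near-optimality determines both the blocking time and the likelihood ratio.

For sequences depending on $n$, we write $x_k\simeq x_k'$ if $\E_0\max_{k\le tn}|x_k-x'_k|\to0$ for every $t$. The defender's seed may be added to each $\FF_k$ without affecting martingales or likelihood ratios. Terms with a factor $\delta^\tau$ are zero when $\tau=\infty$.

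\subsection{Brownian Approximation}

\begin{lemma}\label{average}
Let $(\xi_j)$ be stationary, ergodic, integrable and centered under $\PP_0$. Suppose that, for each $t$, the variables $Z_j=Z_j^n$ with $j\le tn$ are uniformly bounded and $\max_{j\le tn}\E_0|Z_{j+1}-Z_j|\to0$. Then $\frac1n\sum_{0\le j<k}Z_j\xi_j\simeq0$.
\end{lemma}
\begin{proof}
By approximation in $L^1$, we may take $\xi_j$ bounded. Split the sum into blocks of length $m$ and freeze $Z$ on each block. The upper limit of the expected maximum is at most $C\,\E_0|\frac1m\sum_{0\le j<m}\xi_j|$. By the ergodic theorem this tends to zero as $m\to\infty$.
\end{proof}

\begin{lemma}\label{ito}
Let $g_k=g_1^{[k-1]}$ be any martingale differences under $\PP_0$ with variance $\sigma^2\in(0,\infty)$, and form $X$, $F$ and $\Psi$ from them. For $v\in\mathbb R$, put $V_k=\delta^{-k}(v-X_k)$. There are martingales $\mathcal M,\mathcal M'$ starting at zero such that
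\begin{align}
-F'(V_k)&\simeq-F'(v)+\frac1{\sqrt n}\sum_{j=1}^kF''(V_{j-1})g_j,\label{itoa}\\
\delta^kF(V_k)&\simeq F(v)+\mathcal M_k,\label{itob}\\
\delta^k\Psi(V_k)+\frac{\sigma^2}n\sum_{0\le j<k}\delta^jF''(V_j)&\simeq\Psi(v)+\mathcal M'_k.\label{itoc}
\end{align}
\end{lemma}
\begin{proof}
Write $w=e^{rt}(v-x)$, and let $f(t,x)$ be one of $-F'(w)$, $e^{-rt}F(w)$ and $e^{-rt}\Psi(w)$. By \eqref{identities}, the partial derivatives of $f$ of orders one to three are bounded when $t$ is bounded. Also, $f_t+\frac12\sigma^2e^{-2rt}f_{xx}$ equals $0$, $0$ and $-\sigma^2e^{-rt}F''(w)$, respectively. With $z=X_{j+1}-X_j$, Taylor's formula at $(j/n,X_j)$ gives the increment of $f$ as
\[
f_xz+\tfrac1nf_t+\tfrac12f_{xx}z^2+O\big(n^{-2}+|z|/n+z^2\wedge|z|^3\big).
\]
Since $g_1\in L^2$, the remainders for $j\le tn$ have total expectation $o(1)$. Lemma \ref{average} lets us replace $g_{j+1}^2$ by $\sigma^2$ in the third term. The first terms sum to a martingale. In the case of \eqref{itoa} that martingale is $\delta$ times the displayed one, and $\delta\to1$.
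\end{proof}

We also use the invariance principle for stationary ergodic martingale differences with variance $\sigma^2\in(0,\infty)$ \cite[Theorem 23.1]{Bil}: the process $n^{-1/2}\sum_{1\le j\le nt}g_j$ converges in law to $\sigma W_t$. Summation by parts gives, under $\PP_0$,
\begin{equation}\label{fclt}
X_{\lfloor nt\rfloor}\Rightarrow\bar X_t=\sigma\int_0^te^{-rs}dW_s .
\end{equation}
Let $\bar\tau_v\in(0,\infty]$ be the time at which $\bar X$ first reaches $v>0$, and let $\bar V_t=e^{rt}(v-\bar X_t)$. Almost surely $\bar X$ exceeds $v$ immediately after reaching it, so the rescaled first passage times converge jointly with \eqref{fclt}. By It\^o's formula, $e^{-rt}F(\bar V_t)$ stopped at $\bar\tau_v$ is a bounded martingale. Hence $\E[e^{-r\bar\tau_v}]=F(v)$.

\subsection{The Defender's Guarantee}

The score of Proposition \ref{dual} may be unbounded, and the attacker could steer the system toward histories where it is large. A safety stop, which rarely affects an innocent user, prevents this.

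\begin{proposition}\label{defender}
Let $0<\sigma<\infty$. There are stopping times $\zeta_n$ with $\PP_0(\zeta_n<\infty)\to0$, and numbers $e_n\to0$, with the following property. Let $\tau\le\zeta_n$, and let $\Theta\ge0$ be bounded, determined by the signals up to some fixed period and the defender's seed, and such that $X_k\le\Theta$ for all $k<\tau$. Then
\[
A_n(\beta,\tau)\le\E_\beta[\Theta]+e_n\qquad\text{for every }\beta .
\]
\end{proposition}
\begin{proof}
With the constants of \eqref{tail}, let $H_k=C\sum_{i\ge1}\gamma^i\E_0[|g_{k+i}|\mid\FF_k]$. Then $\Gamma_k=|g_k|+H_k$ is stationary and square integrable. For $\eta>0$, put
\[
\Xi_k=(\Gamma_k/\sqrt n-\eta)^+,\qquad O_k=\sum_{j=1}^k\delta^j\,\E_0[\Xi_j\mid\FF_{j-1}].
\]
We have $\E_0O_\infty\le(r\eta)^{-1}\E_0[\Gamma_1^2;\Gamma_1>\eta\sqrt n]$. So we can let $\eta=\eta_n\to0$ slowly enough that $\E_0O_\infty=o(\eta_n)$. As $O$ is predictable, $\zeta_n=\inf\{k\ge0:O_{k+1}>\eta_n\}$ is a stopping time. Markov's inequality gives $\PP_0(\zeta_n<\infty)\to0$. For $\tau\le\zeta_n$, \eqref{ratio} gives
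\begin{equation}\label{overshoot}
\E_\beta\sum_{k=1}^\tau\delta^k\Xi_k\le C\,\E_\beta O_\tau\le C\eta_n .
\end{equation}

We may fix the defender's seed, and by dominated convergence we may take $\tau$ bounded. For an integer $m\ge0$, let $b$ follow $\beta$ through period $\rho=\tau\wedge m$ and play $0$ afterwards. In \eqref{score}, the terms with $k\le\rho$ sum to $\E_\beta\sum_{k=1}^\rho g_k$. Those with $k>\rho$ vanish if $\rho=0$, and otherwise are bounded by \eqref{tail}. Thus
\[
\E_\beta\sum_{k=1}^{\rho}u_k\le\E_\beta\sum_{k=1}^\rho g_k+\E_\beta[H_\rho;\rho\ge1]
\le\E_\beta\sum_{k=1}^\rho g_k+\sqrt n\Big(\eta_n+\E_\beta\sum_{k=1}^\rho\Xi_k\Big).
\]
Average over $m$, using the geometric law that gives mass $\delta^k$ to $\{m\ge k\}$. With \eqref{overshoot} this yields $A_n(\beta,\tau)\le\E_\beta X_\tau+C\eta_n$. Finally, $X_\tau\le\Theta+\eta_n+\sum_{k=1}^\tau\delta^k\Xi_k$, and we apply \eqref{overshoot} again.
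\end{proof}

For $v>0$, define $\tau_n^v=\zeta_n\wedge\inf\{k:X_k\ge v\}$. Proposition \ref{defender} and \eqref{fclt} give
\begin{equation}\label{upper}
\bar A_n(\tau_n^v)\le v+e_n,\qquad B_n(\tau_n^v)\to F(v).
\end{equation}

\subsection{The Attacker's Guarantee}

In this subsection $\kappa$ is any positive number. The next lemma shows that rare launches of a finite attack let the attacker prescribe her likelihood ratio.

\begin{lemma}\label{track}
Fix a finite attack $b$ and $\eta\in(0,\kappa)$. Let $Z_j=Z_j^n$ be $\FF_j$-measurable, with $0\le Z_j\le C$ and $|Z_{j+1}-Z_j|\le C/\sqrt n$. For large $n$ there is a strategy $\beta$ such that, with $\ell_k=\kappa L_k^\beta$ and $\omega=\inf\{k:\ell_k<\eta\}$,
\begin{gather}
\ell_{k\wedge\omega}\simeq\kappa+\frac1{\sqrt n}\sum_{j=1}^{k\wedge\omega}Z_{j-1}h_j^b,\label{tracka}\\
\sup_\tau\Big|\kappa A_n(\beta,\tau)-\frac{G(b)}n\,\E_0\sum_{0\le j<\tau\wedge\omega}\delta^jZ_j\Big|\to0 .\label{trackb}
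\end{gather}
\end{lemma}
\begin{proof}
Let $b$ play $0$ after period $m$. A \emph{copy} of $b$ launched at time $j$ occupies periods $j+1,\dots,j+m$. It uses the shifted public history, a fresh seed, and only the private signals received after its launch. The attacker is \emph{idle} at time $j\ge0$ if no earlier copy occupies period $j+1$. When idle, she launches a copy with probability
\[
\epsilon_j=1_{\{j<\omega\}}\frac{Z_j}{\ell_j\sqrt n}\le\frac C{\eta\sqrt n},
\]
and otherwise plays $0$. Since $\ell_j$ is determined by the signals and the earlier launch probabilities, this defines $\beta$ recursively.

\medskip\noindent{\bf Step 1: A linear formula.} Let $\bar\nu_j(s)=L_j^\beta\,\PP_\beta(S_j=s,\text{ idle at }j\mid\FF_j)$ and $\mu_j=\kappa\epsilon_j\bar\nu_j$. Then $|\mu_j|\le C/\sqrt n$. Suppose that one copy is launched at $j$ and is followed by normal use. Let $R_{j,k}(s,s')$ be the joint density of $Y_{j+1},\dots,Y_k$ and $\{S_k=s'\}$ given $\FF_j$ and $S_j=s$, relative to the $\PP_0$-law of these signals given $\FF_j$. Without the launch, this density is $N_{j,k}(s,s')$. Put $D_{j,k}=R_{j,k}-N_{j,k}$. It is bounded for $k\le j+m$ and equals $D_{j,j+m}N_{j+m,k}$ afterwards. So \eqref{forgetting} also holds with $D$ in place of $N$.

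Let $\beta^j$ be $\beta$ with all launches at times $\ge j$ suppressed. The strategies $\beta^{j+1}$ and $\beta^j$ differ only when a copy is launched at $j$, so their vectors $\kappa\nu_k$ differ by $\mu_jD_{j,k}$. Also, $\beta^0$ is normal use, and $\beta^k$ agrees with $\beta$ through period $k$. Therefore
\begin{equation}\label{linear}
\kappa\nu_k=\kappa\Pi_k+\sum_{0\le j<k}\mu_jD_{j,k}.
\end{equation}
It follows that $|\kappa\nu_k-\ell_k\Pi_k|\le C/\sqrt n$. Moreover, $\kappa(\nu_k-\bar\nu_k)$ is the sum of $\mu_jR_{j,k}$ over $j\ge0$ with $k-m<j<k$, which is also $O(n^{-1/2})$. Multiplying by $\epsilon_k$, we get
\begin{equation}\label{mu}
\mu_k=\frac{Z_k}{\sqrt n}\Pi_k+O(1/n)\qquad(k<\omega),
\end{equation}
with a deterministic error bound.

\medskip\noindent{\bf Step 2: The likelihood ratio.} By definition, $\Pi_j(D_{j,k}-D_{j,k-1})\one=(\Delta L^b_{k-j})^{[j]}$. For $k\le\omega$, \eqref{linear}, \eqref{mu} and the exponential decay give
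\[
\ell_k-\ell_{k-1}=\frac1{\sqrt n}\sum_{0\le j<k}Z_j(\Delta L^b_{k-j})^{[j]}+O\Big(\frac1n\Big)
=\frac{Z_{k-1}h_k^b}{\sqrt n}+O\Big(\frac1n+\frac{\gamma^k}{\sqrt n}\Big).
\]
The last remainder, multiplied by $1_{\{k\le\omega\}}$, is a martingale difference, because the other two terms are. The sum of its squares over $k\le tn$ is $O(1/n)$. Doob's inequality proves \eqref{tracka}.

\medskip\noindent{\bf Step 3: The profit.} At most one copy is interrupted at $\tau$, and letting it finish changes $A_n$ by $O(n^{-1/2})$. Let $w_j(s)$ be the expected undiscounted gain of a copy launched at $j$, given $\FF_j$ and $S_j=s$. Its expected discounted gain is $\delta^j(w_j(s)+O(1/n))$. Using \eqref{mu} and $\sum_j\delta^j=O(n)$, we obtain, uniformly in $\tau$,
\[
\kappa A_n(\beta,\tau)=\frac1{\sqrt n}\E_0\sum_{0\le j<\tau}\delta^j\mu_jw_j+O(n^{-1/2})
=\frac1n\E_0\sum_{0\le j<\tau\wedge\omega}\delta^jZ_j\,\Pi_jw_j+O(n^{-1/2}).
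\]
The sequence $\Pi_jw_j$ is bounded, stationary and ergodic, with mean $G(b)$. Apply Lemma \ref{average} to the terms with $j\le tn$. The other terms contribute $O(e^{-rt})$, and $t$ is arbitrary. This proves \eqref{trackb}.
\end{proof}

\begin{proposition}\label{attacker}
Let $0<\sigma<\infty$, $v\in\mathbb R$ and $\kappa\ge-F'(v)$, and put $V_k=\delta^{-k}(v-X_k)$. There are strategies $\beta_n^*$ such that, uniformly in $\tau$,
\begin{equation}\label{lower}
\kappa A_n(\beta_n^*,\tau)+B_n(\tau)=\Psi(v)+\E_0\big[\delta^\tau(1-\Psi(V_\tau))\big]+o(1).
\end{equation}
\end{proposition}
\begin{proof}
Fix $\tilde v>v$. Take $b=b_i$ from Proposition \ref{dual}, and put $c=G(b)/I(b)$ and $\tilde g_k=ch^b_k$. The variance of $\tilde g_k$ is $\tilde\sigma^2=cG(b)$. Form $\tilde X,\tilde F,\tilde\Psi,\tilde V$ from $\tilde g$ and $\tilde v$. For large $i$, the number $\eta=\frac12(\kappa+\tilde F'(\tilde v))$ lies in $(0,\kappa)$.

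Let $Z_j=c\tilde F''(\tilde V_j)$. We have $\tilde V_{j+1}=\tilde V_j/\delta-\tilde g_{j+1}/\sqrt n$, and $\tilde g$, $\tilde F'''(x)$ and $x\tilde F'''(x)$ are bounded. So Lemma \ref{track} applies. For its strategy $\beta$, \eqref{tracka} and \eqref{itoa} give
\[
\ell_{k\wedge\omega}\simeq2\eta-\tilde F'(\tilde V_{k\wedge\omega}).
\]
The right side exceeds $2\eta$, while $\ell_\omega<\eta$. Hence $\PP_0(\omega\le tn)\to0$ for every $t$. Now combine \eqref{trackb} with \eqref{itoc} at $\tau\wedge\lfloor tn\rfloor$. The truncation costs $O(e^{-rt})$, and $t$ is arbitrary. Uniformly in $\tau$, we get
\[
\kappa A_n(\beta,\tau)=\tilde\Psi(\tilde v)-\E_0[\delta^\tau\tilde\Psi(\tilde V_\tau)]+o(1).
\]
To remove the tildes, note that
\[
\delta^k|\tilde\Psi(\tilde V_k)-\Psi(V_k)|\le\sup|\tilde\Psi-\Psi|+\sup|\Psi'|\,\big(\tilde v-v+|\tilde X_k-X_k|\big).
\]
Doob's inequality gives $\E_0\sup_k|\tilde X_k-X_k|^2\le\frac2r\|\tilde g_1-g_1\|^2$. These errors are small, uniformly in $n$, when $\tilde v$ is close to $v$ and $i$ is large. A diagonal choice completes the proof.
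\end{proof}

Since $\Psi\le1$, the choice $\kappa=-F'(w)$ shows that, for each $w\in\mathbb R$ and uniformly in $\tau$,
\begin{equation}\label{tangent}
-F'(w)\bar A_n(\tau)+B_n(\tau)\ge\Psi(w)-o(1).
\end{equation}

\subsection{Proof of Theorem \ref{frontier}}

Let $0<\sigma<\infty$, and let $v>0$ solve $F(v)=\varepsilon$. By \eqref{upper}, the upper limit is at most $v'$ for every $v'>v$. If $B_n(\tau)\le\varepsilon$, then \eqref{tangent} at $w=v$ and $\Psi(v)=\varepsilon-vF'(v)$ give $\bar A_n(\tau)\ge v-o(1)$.

If $\sigma=0$, then $G(b)\le0$ for every finite attack. As $\sqrt nA_n(\beta,\infty)$ is an average of such gains, $\bar A_n(\infty)=0$.

Let $\sigma=\infty$. Given $R>0$, choose $b$ and $c>0$ with $cG(b)=R$ and $c^2I(b)\le1/R$. Apply Lemma \ref{track} with $Z_j=c$, $\kappa=1$ and $\eta=1/2$. By \eqref{tracka} and Kolmogorov's inequality at level $1/3$, $\limsup_n\PP_0(\omega\le tn)\le9t/R$. For all $\tau$ with $B_n(\tau)\le\varepsilon$, \eqref{trackb} gives
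\[
\bar A_n(\tau)\ge\frac Rr\big(1-\E_0\delta^{\tau\wedge\omega}\big)-o(1)\ge\frac Rr\Big(1-\varepsilon-e^{-rt}-\frac{9t}R\Big)-o(1).
\]
Fix $t$ with $e^{-rt}<1-\varepsilon$, and let $R\to\infty$. \qed

\subsection{Proof of Theorem \ref{main}}

Let $\kappa$ be as in \eqref{odds}, and put $J_n(\beta,\tau)=\kappa A_n(\beta,\tau)+B_n(\tau)$. The defender minimizes $J_n$. Since $B_n$ does not depend on $\beta$, the attacker maximizes $J_n$. If $q_0<p$, then $\kappa<\kappa^*$ and the number $v$ of the theorem solves $-F'(v)=\kappa$. If $q_0\ge p$, then $\kappa\ge\kappa^*$, and we set $v=0$ and $\tau_n^0=0$.

\medskip\noindent{\bf Step 1: Existence and payoffs.} By \eqref{identities}, \eqref{upper} and \eqref{lower},
\[
\sup_\beta J_n(\beta,\tau_n^v)\le\Psi(v)+o(1),\qquad\inf_\tau J_n(\beta_n^*,\tau)\ge\Psi(v)-o(1).
\]
So $(\beta_n^*,\tau_n^v)$ is an asymptotic equilibrium. In any asymptotic equilibrium the players could deviate to these strategies. Hence
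\begin{equation}\label{saddle}
\inf_\tau J_n(\beta_n,\tau)\to\Psi(v),\qquad\sup_\beta J_n(\beta,\tau_n)\to\Psi(v).
\end{equation}
In particular, the pairs $(A_n(\beta_n,\tau_n),B_n(\tau_n))$ are bounded. Let $(A,B)$ be a limit point. Then $\kappa A+B=\Psi(v)$. Since $A_n(\beta_n,\tau_n)=\bar A_n(\tau_n)+o(1)$, we have $A\ge0$, and \eqref{tangent} gives
\[
-F'(w)A+B-\Psi(w)\ge0\qquad\text{for all }w\in\mathbb R .
\]
As $-F'(v)\le\kappa$, equality holds at $w=v$. The derivative there, $F''(v)(v-A)$, must vanish. Thus $A=v$ and $B=F(v)$. This proves the assertion for $q_0\ge p$ and the first two limits in (1). From now on, $q_0<p$.

\medskip\noindent{\bf Step 2: The blocking time.} By \eqref{lower} and \eqref{saddle},
\begin{equation}\label{contact}
\E_0\big[\delta^{\tau_n}(1-\Psi(V_{\tau_n}))\big]\to0 .
\end{equation}
Let $0<w<v$. On $\{\tau_n<\tau_n^w\}$ we have $V_{\tau_n}\ge v-w$, so $\E_0(\delta^{\tau_n}-\delta^{\tau_n^w})^+\to0$. Also $\delta^{\tau_n^w}-\delta^{\tau_n^v}$ is nonnegative, with mean tending to $F(w)-F(v)$. Letting $w\uparrow v$ gives $\E_0(\delta^{\tau_n}-\delta^{\tau_n^v})^+\to0$. The means of $\delta^{\tau_n}$ and $\delta^{\tau^v_n}$ have the same limit, so their difference tends to zero in $L^1$. This proves (2). It also shows that, under $\PP_0$,
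\begin{equation}\label{joint}
\big(X_{\lfloor n\cdot\rfloor},\tau_n/n\big)\Rightarrow(\bar X,\bar\tau_v).
\end{equation}

\medskip\noindent{\bf Step 3: The suspicion level at blocking is not too low.} Put $\ell_k=\kappa L_k^{\beta_n}$. We claim that, for all $t,\epsilon>0$,
\begin{equation}\label{notlow}
\PP_0(\tau_n\le tn,\ \ell_{\tau_n}\le\kappa^*-\epsilon)\to0 .
\end{equation}
The idea is that the defender would otherwise gain by raising his threshold on this event.

For fixed $\eta>0$, Step 2 and \eqref{fclt} give $\PP_0(\tau_n^{v+\eta}\le\tau_n\wedge tn)\to0$. So we can let $\eta_n\downarrow0$ slowly enough that $\rho_n=\tau_n\wedge\tau_n^{v+\eta_n}$ satisfies $\PP_0(\rho_n\ne\tau_n,\ \rho_n\le tn)\to0$ for every $t$. Then $B_n(\rho_n)\to F(v)$. By \eqref{contact}, $V_{\rho_n}1_{\{\rho_n\le tn\}}\to0$ in probability. This also holds in $L^1$, because $\sup_k|X_k|$ is bounded in $L^2$.

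Let $E_n=\{\rho_n\le tn,\ \ell_{\rho_n}\le\kappa^*-\epsilon\}$ and fix $z>0$. Define $\tau'=\tau_n^{v+z}$ on $E_n$ and $\tau'=\rho_n$ elsewhere. Once $\eta_n<z$, this is a stopping time with $\rho_n\le\tau'\le\zeta_n$. Apply Proposition \ref{defender} with $\Theta=v+\eta_n+z1_{E_n}$. Since $\kappa\PP_{\beta_n}(E_n)=\E_0[\ell_{\rho_n};E_n]$,
\begin{equation}\label{devA}
\kappa A_n(\beta_n,\tau')\le\kappa v+z(\kappa^*-\epsilon)\PP_0(E_n)+o(1).
\end{equation}
Next, let $V'_k=V_k+z\delta^{-k}$ and $m=\lfloor t'n\rfloor$ with $t'>t$. The function $F$ is positive, and is at least $1$ on $(-\infty,0]$. Hence, on $E_n$,
\[
\delta^{\tau'}\le\delta^{\tau'\wedge m}F(V'_{\tau'\wedge m})+\delta^m+1_{\{\zeta_n<\infty\}} .
\]
Apply \eqref{itob}, with $v+z$ in place of $v$, between $\rho_n$ and $\tau'\wedge m$. As $F$ is Lipschitz and $t'$ is arbitrary,
\[
\E_0[\delta^{\tau'};E_n]\le\E_0[\delta^{\rho_n}F(z\delta^{-\rho_n});E_n]+o(1).
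\]
By \eqref{identities}, $F(x)\le1-\kappa^*x+rx^2/\sigma^2$. Therefore
\begin{equation}\label{devB}
B_n(\tau')\le F(v)-\big(\kappa^*z-re^{rt}z^2/\sigma^2\big)\PP_0(E_n)+o(1).
\end{equation}
Adding \eqref{devA} and \eqref{devB} gives
\[
J_n(\beta_n,\tau')\le\Psi(v)-z\big(\epsilon-re^{rt}z/\sigma^2\big)\PP_0(E_n)+o(1).
\]
For small $z$, \eqref{saddle} forces $\PP_0(E_n)\to0$. This proves \eqref{notlow}.

\medskip\noindent{\bf Step 4: The whole likelihood process.} Let $\hat\ell_k=-F'(V_k)\in(0,2\kappa^*)$ and $\chi=\tau_n\wedge\lfloor tn\rfloor$. By \eqref{itoa}, $\ell_k-\hat\ell_k\simeq\mathcal M_k$ for a martingale $\mathcal M$ starting at zero. Thus
\[
\E_0|\ell_\chi-\hat\ell_\chi|=2\E_0(\hat\ell_\chi-\ell_\chi)^++o(1).
\]
On $\{\tau_n\le tn\}$, \eqref{contact} gives $\hat\ell_\chi\to\kappa^*$ in probability. By \eqref{notlow}, this event contributes $o(1)$. On its complement we use \eqref{joint}, and obtain
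\[
\limsup_n\E_0|\ell_\chi-\hat\ell_\chi|\le2\,\E[-F'(\bar V_t);\bar\tau_v\ge t].
\]
The Gaussian variable $\bar X_\infty$ differs from $v$ almost surely, so $\bar V_t\to\infty$ on $\{\bar\tau_v=\infty\}$. Hence the right side tends to zero as $t\to\infty$. The left side equals $\limsup_n\E_0|\mathcal M_\chi|$, which is nondecreasing in $t$. It is therefore zero for every $t$. By Doob's maximal inequality, $\max_{k\le\chi}|\ell_k-\hat\ell_k|\to0$ in $\PP_0$-probability.

\medskip\noindent{\bf Step 5: Identification of the limit.} Put $\bar\ell_t=-F'(\bar V_t)$ and $\bar q_t=l\bar\ell_t/(1+l\bar\ell_t)$. The process $\bar q$ is positive and first reaches $p$ at $\bar\tau_v$. Until then, \eqref{identities} and \eqref{palpha} give
\[
d\bar\ell_t=\sigma F''(\bar V_t)\,dW_t=\bar\ell_t\,\frac{\alpha(\bar q_t)}\sigma\,dW_t .
\]
By It\^o's formula, $\bar q$ solves \eqref{sde} with $\theta=0$. The solution is unique, since the coefficients are locally Lipschitz on $(0,p]$. So \eqref{odds}, \eqref{joint} and Step 4 prove (3) for $\theta=0$.

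On $\FF_\chi$, the density of $\PP_{\beta_n}$ is $\ell_\chi/\kappa$. By Step 4, it can be replaced in $L^1$ by the bounded variable $\hat\ell_\chi/\kappa$. The limit law up to time $t$ for $\theta=1$ therefore has density $\bar\ell_{t\wedge\bar\tau_v}/\kappa$ with respect to the one for $\theta=0$. By Girsanov's theorem, this adds the drift $\alpha(\bar q_t)/\sigma$ to $W$, which gives \eqref{sde} with $\theta=1$. Finally,
\[
\E_{\beta_n}[\delta^{\tau_n}]\to\frac{\kappa^*}\kappa\,\E[e^{-r\bar\tau_v}]=\frac{\Phi(y)}{\erfc(y)} .
\]
This completes the proof. \qed

\begin{remark}
Suppose there is no hidden state, $u_k=a_k\in[0,M]$, and given the past $Y_k$ is $N(a_k,s^2)$ or Poisson with mean $s^2+a_k$, where $M,s>0$. Then (A2) fails, but both theorems hold with $\sigma=s$ and $g_k=Y_k-\E_0Y_k$. Indeed, (A2) and (A3) were used only for Proposition \ref{dual}, Proposition \ref{defender} and Lemma \ref{track}. Here $A_n(\beta,\tau)=\E_\beta X_\tau$ for bounded $\tau$, and uniformly bounded fourth moments make the expected overshoot $O(n^{-1/4})$. This gives Proposition \ref{defender} with $\zeta_n=\infty$. For the attack $b$ that plays $a$ once, \eqref{tracka} is an identity, and \eqref{trackb} holds for every bounded adapted $Z\ge0$. Lastly, $G(b)h_1^b/I(b)\to g_1$ in $L^2$ as $a\downarrow0$.
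\end{remark}

\section{Computation of the Effective Noise $\sigma$}

\subsection{Systems Without a Hidden State}

\begin{proposition}\label{nostate}
Suppose that $|\mathsf S|=1$ and that there are finitely many actions. Given the history $Y_{\le0}$, let $P_a$ be the law of $Y_1$ and $u(a)$ the gain under action $a$. Define
\[
s^2(Y_{\le0})=\min\Big\{\int\psi^2dP_0:\ \int\psi\,dP_0=0,\ \int\psi\,dP_a\ge u(a)\text{ for all }a\Big\},\qquad\min\emptyset=\infty .
\]
Then $\sigma^2=\E_0[s^2(Y_{\le0})]$.
\end{proposition}
\begin{proof}
Let $f_a=dP_a/dP_0$. For a finite attack $b$ and $a\ne0$, put $c_a=\sum_{j\ge0}\big(L_j^b\,\PP_b(a_{j+1}=a\mid\FF_j)\big)^{[-j]}$. This is bounded, nonnegative and $\FF_0$-measurable, and
\[
G(b)=\E_0\sum_{a\neq0}c_au(a),\qquad h_1^b=\sum_{a\neq0}c_a(f_a(Y_1)-1).
\]
Conversely, every such family $(c_a)$ comes from a one-period attack, up to a constant factor. We can therefore maximize in \eqref{cone} separately for each history, using rational values of $c_a$ and monotone convergence. So $\sigma^2$ is the mean of
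\[
\sup_{c\ge0}\Big\{2\sum_ac_au(a)-\int\Big(\sum_ac_a(f_a-1)\Big)^2dP_0\Big\}.
\]
Completing the square shows that this supremum is at most $\int\psi^2dP_0$ for each feasible $\psi$. If it is zero, then $\psi=0$ is feasible. If it is positive and finite, the proof of Proposition \ref{dual} supplies a feasible $\psi$ attaining it.
\end{proof}

For periodic traffic, $\sigma^2$ is thus an average over the day. For independent channels with separate actions and additive gains, $s^2$ is the sum of the values for the channels. Indeed, the sum of their scores is feasible, and deviations on different channels are orthogonal. The setting of \cite{SCG}, with its admissible actions, is also covered. There $Y_k$ is the observed state, the action $0$ is the default policy, and $u$ is the advantage function. Their linear independence assumption makes the constraints feasible, so $\sigma<\infty$.

\subsection{Systems With a Hidden State}

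The first result says that $\sigma$ is finite whenever stolen data must eventually show up in traffic volume.

\begin{proposition}
Suppose that $K$ and $\lambda$ do not depend on past signals. Let $\psi$ be bounded, with $G(b)\le\sum_{k\ge1}(\E_b\psi(Y_k)-\E_0\psi(Y_k))$ for every finite attack $b$. Then
\[
\sigma^2\le\lim_{m\to\infty}\frac1m\mathrm{Var}_0\Big(\sum_{k=1}^m\psi(Y_k)\Big)<\infty .
\]
\end{proposition}
\begin{proof}
Integrating (A3) over the signals gives Doeblin's condition for the hidden chain. Hence the terms of $\hat\psi_j=\sum_{k\ge j}(\E_0[\psi(Y_k)\mid\FF_j]-\E_0[\psi(Y_k)\mid\FF_{j-1}])$ decay exponentially. The martingale $\sum_{j=1}^m\hat\psi_j$ differs from the centered sum of the $\psi(Y_k)$ by a bounded amount (this is Gordin's decomposition). The limit in the statement is therefore $\|\hat\psi_1\|^2$. Writing $L_k^b-1=\sum_{j=1}^k\Delta L_j^b$, we get
\[
G(b)\le\sum_{j\ge1}\E_0[\hat\psi_j\Delta L^b_j]=\E_0[\hat\psi_1h^b_1]\le\|\hat\psi_1\|\sqrt{I(b)} .\qedhere
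\]
\end{proof}

We now let the attacker cover her tracks. Fix a probability measure $\lambda$, a number $\varrho\in[0,1]$, and a function $\phi$ with $\sup|\phi|<1$, $\int\phi\,d\lambda=0$ and $d^2:=\int\phi^2d\lambda>0$. States and actions are $0$ and $1$, and signal densities are taken with respect to $\lambda$.
\begin{itemize}
\item In state $0$, action $0$ gives density $1$ and keeps the state.
\item In state $0$, action $1$ steals one unit, gives density $1+\phi$, and leads to state $1$.
\item In state $1$, either action gives no gain and density $1-\varrho\phi$, and the state returns to $0$.
\end{itemize}
Thus a fraction $\varrho$ of the trace of each theft is offset in the next period. Assumptions (A1)--(A3) hold with $k_0=1$.

\begin{proposition}
In this system, with $w=\sqrt{1+d^2}$,
\[
\frac1\sigma=d\,\max\Big\{1-\varrho,\ \varrho w-\frac1w\Big\}.
\]
\end{proposition}
\begin{proof}
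Under $\PP_0$ the state is $0$ and the signals are independent with law $\lambda$. For a finite attack $b$, let $c_j=L_j^b\,\PP_b(S_j=0,a_{j+1}=1\mid\FF_j)$ for $j\ge0$, and $c_{-1}=0$. Then
\[
\Delta L_k^b=\phi(Y_k)\big(c_{k-1}-\varrho(1+\phi(Y_{k-1}))c_{k-2}\big).
\]
Put $c=\sum_jc_j^{[-j]}$. The operator $Qc=(1+\phi(Y_0))c^{[-1]}/w$ is an isometry of $L^2(\FF_0)$. It preserves positivity, and $\E_0Qc=\E_0c/w$. We have
\[
G(b)=\E_0c,\qquad\sqrt{I(b)}=d\,\|c-\varrho wQc\|=d\,\|\varrho wc-Qc\|,
\]
where the last equality follows by expanding the squares. Each norm is at least the mean of its argument. This gives the lower bound on $1/\sigma$.

Every bounded $\FF_0$-measurable $c\ge0$ arises up to a constant factor. By density, we may test with any $c\ge0$ in $L^2(\FF_0)$. For $x\in[0,1)$, take $c^x=\sum_{i\ge0}x^iQ^i1$, so that $c^x-xQc^x=1$. If $\varrho w<1$, the choice $x=\varrho w$ makes the argument of the first norm constant. If $\varrho w>1$, the choice $x=1/(\varrho w)$ does so for the second. In both cases the bound is attained. If $\varrho w=1$, let $x\uparrow1$. Then $\|c^x\|^2=\sum_{i,j}x^{i+j}w^{-|i-j|}=O(1/(1-x))$. Hence $c^x-Qc^x=1-(1-x)Qc^x\to1$ in $L^2$, while $\E_0c^x\to1/(1-\varrho)$.
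\end{proof}

When $\varrho=1$, no finite attack changes the expected total count of any set of signals. Yet $\sigma=w/d^3$ is finite, so the loss is still of order $\sqrt n$. The value of $\sigma$ is largest at $\varrho=1/w<1$. At a given false alarm probability, a partial cover-up is therefore more dangerous than a complete one.

\section{Calibration of Model Parameters}

Assume (A1)--(A3), $0<\sigma<\infty$ and $q_0<p$. By Theorem \ref{main}, the limiting false alarm and detection probabilities of every equilibrium lie on the curve
\[
(P_F,P_D)=\Big(\Phi(y),\ \frac{\Phi(y)}{\erfc(y)}\Big),\qquad y>0 .
\]
This curve contains no parameter of the system or of the players. The false alarm probability alone determines $y$, and hence $P_D$. The mean duration $\E_{\beta_n}[(\tau_n/n)\wedge T]$ of an attack tends to $(1-P_D)/r$, which determines $r$. The mean loss from an attack tends to $\sigma y/\sqrt r$, which then determines $\sigma$.

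Now suppose that the true attack probability is $x$, while the players use an equilibrium for the prior $q_0$. The fraction $\hat R$ of suspects blocked before termination has mean tending to $xP_D+(1-x)P_F$. So $(\hat R-P_F)/(P_D-P_F)$ is asymptotically unbiased for $x$. This is the estimator of \cite[Proposition 5.1]{HC} with $M=\infty$. It remains valid in the limit for every such system and every equilibrium, provided that the noise parameter is the effective noise \eqref{sigma}.

\section{Concluding Remark}

Under (A1)--(A3) and $0<\sigma<\infty$, the Brownian reputation game describes the limiting public outcome of every equilibrium. The form of the signals, the hidden dynamics and the attacker's private information matter only through $\sigma$.

The results assume that the defender knows the system, and they give no rate of convergence. They identify the likelihood ratio that the attacker generates, which different private strategies may share. When $\sigma=\infty$, we have shown only that the loss is of larger order than $\sqrt n$. Its exact order in that case is left open.

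\end{document}
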